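# Single, Monotone, Attractive: What Equation-by-Equation Information Implies about Economic Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ equations in $N$ positive unknowns that are invariant under a change of numéraire. All that is known is that the elasticity vector of each equation is a positive combination of finitely many given vectors. Sign patterns and gravity systems with free coefficients are examples. We prove that such information guarantees up-to-scale uniqueness, whichever one equation is omitted, if and only if a log-linear change of variables turns the system into a tree of nested monotone systems. For rational data, this can be decided in polynomial time. It also implies stability: if elasticities are bounded and a solution exists, one explicit iteration converges from every initial guess. Two further theorems delimit this result. For connected sign patterns without duplicated variables, plain fixed point iteration is guaranteed to converge only under the monotonicity assumption of Bifulco, Glück, Krebs and Kukharskyy. If no equation is omitted, deciding whether signs force uniqueness is coNP-complete, already with two wrong signs. We apply the results to two trade models.

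*JEL codes:* C62, C63, D50, F11

*Keywords:* Uniqueness, stability, general equilibrium, sign patterns, quantitative trade

> *Applied economists seem to view non-uniqueness of equilibrium as pathological. Theorists, on the other hand, seem to have accepted it as commonplace.*
> (T. Kehoe, as quoted by Toda and Walsh, 2024)

## 1 Introduction

A researcher who has written down a quantitative general equilibrium model faces two questions before reporting any number. Could the equations have a second solution? And will an iteration find the first? Bifulco, Glück, Krebs and Kukharskyy (2022), henceforth BGKK, give a test for both that mainly requires reading off the signs of a Jacobian matrix. Their applications pass it after a skillful choice of variables. When a model fails the test, the researcher cannot tell whether better variables exist, whether another sign condition would do, or whether no argument of this kind can succeed.

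This paper answers these questions for information that restricts each equation separately. The relevant notion of uniqueness is suggested by Walras' law, which allows any one equilibrium condition to be omitted. We ask when the available information guarantees at most one solution up to scale, *whichever* equation is omitted. BGKK's sign patterns have this property.

Our main theorem identifies all cases in which it holds, provided the information confines each elasticity vector to the positive combinations of finitely many given vectors. The equations must be arranged in a tree and, in suitable log-linear variables, the branches at every node must form a connected monotone system. BGKK's assumption corresponds to a tree of depth one in the given variables. Deeper trees are necessary: some sign patterns force uniqueness although no log-linear change of variables makes them monotone.

The tree also supplies an iteration. If elasticities are bounded and a solution exists, this iteration converges from every initial guess, and every solution is Lyapunov stable. In this setting, a guarantee of uniqueness is therefore also a guarantee of stability.

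The proof combines (i) a separation argument that finds one monotone block, (ii) a contraction of this block that preserves uniqueness, and (iii) a lifting argument that assembles the blocks into a tree. For convergence, we use (iv) the smallest residual as a Lyapunov function and (v) a descent along the tree which shows that it cannot stall.

We also settle the two questions in the form in which BGKK pose them. For convergence of the *unmodified* iteration, their monotonicity assumption is necessary among connected sign patterns without duplicated variables. For uniqueness with *all* equations retained, the sign patterns that work have an exact ordinal description, but recognizing them is coNP-complete.

**Related literature.** Toda and Walsh (2024) survey conditions for uniqueness. For quantitative models, the main general criteria are that of BGKK and the spectral radius condition of Allen, Arkolakis and Li (2024), which uses bounds on absolute elasticities. Lins (2021, 2025) gives sharp criteria for maps that are already known to be monotone. We derive monotonicity from uniqueness.

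Two strands of linear theory are the closest precursors of our characterization. The first is qualitative economics. Nested partitions appear in Gorman (1964), and the recursive structure and fast recognition of S-matrices are due to Klee, Ladner and Manber (1984) and Klee (1987); see Brualdi and Shader (1995). These results concern matrices whose entries vary independently, without a scaling restriction. Local sign analysis under homogeneity and Walras' law is treated by Hale, Lady, Maybee and Quirk (1999). The second strand is the description of hidden Minkowski matrices by Morris and Lawrence (1989). The linear algebra behind the compact case of our Corollary 2.4 is a version of theirs. To our knowledge, the nested form for general polyhedral information and its nonlinear convergence theorem are new.

Reducing uniqueness to a family of matrices is standard; see Müller et al. (2016). Adjusting whole sets of prices together is an idea from ascending auctions (Demange, Gale and Sotomayor, 1986).

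Section 2 states the results and Section 3 applies them to trade models. The general theorems are proved in the appendix.

## 2 Mathematical main result

Let $N\ge2$ and $u\in\mathbb R^N\setminus\{0\}$. We write the unknowns in logarithms, $z=\ln x$, and study

$$E(z)=0,\qquad\text{where } E:\mathbb R^N\to\mathbb R^N \text{ satisfies } E(z+\lambda u)=E(z)\text{ for all }\lambda\in\mathbb R. \tag{1}$$

If $F$ *scales with exponent* $u$, meaning $F(c^ux)=c^uF(x)$ for all $c>0$, then $x=F(x)$ takes this form with $E(z)=\ln F(e^z)-z$. "Up to scale" means modulo $\mathbb Ru$.

**Definition 2.1.** A *template* consists of finite non-empty sets $\mathcal G_1,\dots,\mathcal G_N\subset u^\perp$ of *generators*. Put

$$C_i=\Big\{\sum_{g\in\mathcal G_i}\lambda_g\,g:\ \lambda_g>0\text{ for all }g\Big\}.$$

A *model* of the template is a $C^1$ map $E$ with $\nabla E_i(z)\in C_i$ for all $i$ and $z$.

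(a) The template is *single* if every model has at most one solution up to scale.

(b) It is *Walras-single* if, for every model and every index $d$, the equations $E_i=0$ with $i\ne d$ have at most one solution up to scale.

There are two main examples.

*Sign patterns.* Rescale the coordinates so that $u\in\{0,1\}^N$. Call $j$ *nominal* if $u_j=1$ and *real* otherwise. Prescribed signs for $\nabla E_i$ correspond to the generators $e_j-e_k$, for nominal $j$ with sign $+$ and nominal $k$ with sign $-$, together with the appropriately signed $e_r$ for each real $r$ that enters. An entry of unknown sign is listed with both signs. This also covers sign patterns of $DF$.

*Free coefficients.* An equation $\sum_{g\in\mathcal G_i}K_{ig}e^{g\cdot z}=1$ with positive coefficients fits the template once we take its logarithm. Gravity systems have this form. By Lemma A.1, restricting attention to such equations does not change properties (a) and (b).

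A *nesting* is a rooted tree with leaves $1,\dots,N$ in which every inner node has at least two children. We identify a node with the set of leaves below it. The nodes other than the root, including the leaves, are called *nests*. A nest $\mu$ has a parent $\mu^\uparrow$ and a depth $k(\mu)\ge1$.

**Definition 2.2.** A template is *nested monotone* if, after multiplying some equations by $-1$, there are a nesting and *directions* $y_\mu\in\mathbb R^N/\mathbb Ru$, one per nest, with the following properties.

(a) *Scaling.* The directions of the children of each inner node sum to zero.

(b) *Locality.* If $i\notin\mu^\uparrow$, then $g\cdot y_\mu=0$ for all $g\in\mathcal G_i$.

(c) *Monotonicity.* If $i\in\mu^\uparrow\setminus\mu$, then $g\cdot y_\mu\ge0$ for all $g\in\mathcal G_i$.

(d) *Connectedness.* The children of each inner node form a strongly connected graph, where $\mu\to\mu'$ if $g\cdot y_{\mu'}>0$ for some $i\in\mu$ and $g\in\mathcal G_i$.

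**Remarks 2.3.** (a) One may read $E_i$ as an excess demand and $y_\mu$ as an increase in the price of nest $\mu$. This increase weakly raises excess demand in the sibling nests, weakly lowers it within $\mu$, and leaves all other markets unaffected.

(b) BGKK's monotonicity assumption corresponds to depth one, with $y_j=u_je_j$ and with equation $j$ multiplied by the sign of $u_j$.

(c) Depth one is not enough in general. Take $u=(1,1,1,1)$ and

$$\operatorname{sign}DE=\begin{pmatrix}-&+&+&0\\-&-&+&0\\+&0&-&+\\+&0&-&-\end{pmatrix}.$$

This pattern is nested monotone, with $y_{\{1,2\}}=-y_{\{3,4\}}=e_1$, $y_2=-y_1=e_2$ and $y_4=-y_3=e_4$. Any three rows contain both $e_3-e_1$ and $e_1-e_3$ as generators. Directions for a tree of depth one would therefore all have equal first and third entries. But the directions must span $\mathbb R^N/\mathbb Ru$, and the signs of the equations are determined up to a common factor (Proposition B.1).

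For a model of a nested monotone template, with the equations signed as in Definition 2.2, define

$$\Phi(z)=\min_iE_i(z),\qquad r_\mu(z)=\Big(\min_{i\in\mu}E_i(z)-2^{-k(\mu)}\Phi(z)\Big)^+,$$

$$T(z)=z+\eta\sum_\mu r_\mu(z)\,y_\mu. \tag{2}$$

Here each $y_\mu$ is represented by a vector orthogonal to $u$. Thus a nest raises its price when all its excess demands lie above a threshold. One step requires one evaluation of $E$ and no derivatives.

**Main Theorem.**

(i) *Characterization: A template is Walras-single if and only if it is nested monotone.*

(ii) *Lyapunov stability and attractivity: Let $E$ be a model of such a template that has a solution. Suppose that $|\nabla E_i(z)\cdot y_\mu|\le\Lambda$ for all $i,\mu,z$, and let $0<\eta\le1/(N\Lambda)$. Then every solution is a Lyapunov stable fixed point of $T$, and $T^n(z)$ converges to a solution for every $z\in\mathbb R^N$.*

(iii) *Verification: For rational data, one can decide in polynomial time whether a template is Walras-single.*

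*Proof.* See Appendix D.1.

Part (ii) also allows weak signs. The gradients may lie in the closures of the cones, provided any $N-1$ of them are linearly independent at one solution (Theorem C.1). In this form it contains BGKK's uniqueness statement. In two cases, their theorem applies directly after a change of variables.

**Corollary 2.4.** *Let $E$ be as in part (ii). Suppose that the nesting has depth one, or that each $\nabla E_i$ stays in a compact subset of $C_i$. Then there are $y_1,\dots,y_N$ such that, for all small $\eta>0$, the map*

$$G(\zeta)=\zeta+\eta\,E\Big(\sum_j\zeta_jy_j\Big)$$

*is the logarithmic form of a map that satisfies all assumptions of BGKK's Main Theorem.*

We next return to the unmodified equation $x=F(x)$. For $S\in\{+,-,0\}^{N\times N}$, let $\mathcal F(S,u)$ be the set of $C^1$ maps $F:\mathbb R^N_{++}\to\mathbb R^N_{++}$ that scale with exponent $u$ and whose Jacobian has sign pattern $S$ everywhere. We say that $S$ has *duplicates* if two rows have their only non-zero entry in the same column. We exclude this case because a wrong sign attached to the ratio of two copies of a variable has no effect.

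**Theorem 2.5.** *Let $S$ be irreducible and without duplicates, and let $\mathcal F(S,u)\ne\emptyset$. The following are equivalent.*

(i) *For every $F\in\mathcal F(S,u)$ with a fixed point, $F^n(x)$ converges in $\mathbb R^N_{++}$ for every $x$.*

(ii) *All $u_j$ are non-zero, $S_{jk}u_ju_k\ge0$ for all $j,k$, and the graph of $S$ is aperiodic.*

**Theorem 2.6.** *Let $u=(1,\dots,1)$ and $\mathcal F(S,u)\ne\emptyset$.*

(i) *Some $F\in\mathcal F(S,u)$ has two non-proportional fixed points if and only if there is a non-constant $z\in\{1,\dots,N\}^N$ with the following property. For each $i$, the convex hulls of $\{z_j:S_{ij}=+\}$ and $\{z_i\}\cup\{z_k:S_{ik}=-\}$ have intersecting relative interiors.*

(ii) *Deciding that no such $F$ exists is coNP-complete, even for irreducible $S$ with exactly two negative entries.*

The proofs are in Appendices D.2 and D.3.

## 3 Applications to trade models

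In this section, hats denote logarithms and $u=(1,\dots,1)$. We write generators as linear functions of the logarithmic unknowns. The templates treat the coefficients of all equations as free.

### 3.1 One sector with country-specific trade elasticities

**Setup.** There are $J\ge3$ countries. Country $i$ has labor $L_i$, labor share $\gamma_i\in(0,1]$, unit cost $c_i=w_i^{\gamma_i}P_i^{1-\gamma_i}$ and revenue $R_i=w_iL_i/\gamma_i$. Importer $j$ has Armington demand with its own trade elasticity $\theta_j>0$. With constants $\kappa_{ij}>0$, equilibrium requires that

$$E^P_j=-\ln\sum_i\kappa_{ij}\Big(\frac{P_j}{c_i}\Big)^{\theta_j}\qquad\text{and}\qquad E^R_i=\ln\sum_j\kappa_{ij}\Big(\frac{P_j}{c_i}\Big)^{\theta_j}\frac{R_j}{R_i}$$

all vanish. The generators are $\theta_j(\hat c_i-\hat P_j)$ for $E^P_j$, and $\theta_j(\hat P_j-\hat c_i)+\hat w_j-\hat w_i$ for $E^R_i$. Put

$$\Theta=\max_k\theta_k,\qquad t_j=\frac{\Theta(1-\gamma_j)}{1+\Theta\gamma_j}<\Theta .$$

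**Proposition 3.1.** *This template is Walras-single if and only if $\theta_j\ge t_j$ for all $j$. In that case, if an equilibrium exists, it is unique up to scale, and for all small $\eta>0$ the simultaneous updates*

$$\hat P_j\leftarrow\hat P_j+\eta E^P_j,\qquad \hat w_j\leftarrow\hat w_j+\eta\big[(1+t_j)E^R_j-t_jE^P_j\big]$$

*converge to an equilibrium from every initial guess.*

**Uniqueness and convergence.** Let $y^R_j$ raise $\hat w_j$ by $1+t_j$. Let $y^P_j$ raise $\hat P_j$ by $1$ and lower $\hat w_j$ by $t_j$. These directions sum to $u$.

The direction $y^R_j$ is non-negative on the generators of all equations other than $E^R_j$, and positive on one generator of each. The direction $y^P_j$ raises $\hat c_j$ by $t_j/\Theta\in[0,1)$, so it is non-negative on the generators of $E^P_k$ for $k\neq j$. On the generators of the revenue equations, its value is

- $\theta_j-t_j\ge0$ for sales of $i\ne j$ to $j$;
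- $t_j(1-\theta_l/\Theta)\ge0$ for sales of $j$ to $l\ne j$;
- $\theta_j(1-t_j/\Theta)>0$ for the domestic sales of $j$;
- zero otherwise.

Definition 2.2 therefore holds with depth one, and the displayed iteration is linearly conjugate to that of Corollary 2.4.

**Necessity.** The sum of all generators of all equations is zero. If the template is Walras-single, Lemma A.2 thus shows that no vector is positive on some generator of every equation.

Suppose that $\theta_j<t_j$, and pick $t\in(\theta_j,t_j)$. Choose $k$ with $\theta_k=\Theta$, so that $k\ne j$, and a third country $a$. Set $(\hat w,\hat P)$ equal to $(t,-1)$ in $j$, to $(\varepsilon,0)$ in $a$, and to $(-\varepsilon,0)$ elsewhere. Since $\hat c_a>0$, every price equation has a positive generator. The generators for the sales of $a$ to $j$ and of $j$ to $k$ equal

$$t-\theta_j-O(\varepsilon)\qquad\text{and}\qquad(1+\Theta\gamma_j)(t_j-t)-\varepsilon .$$

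Both are positive for small $\varepsilon$. Every other country $l$ has the positive domestic generator $\theta_l\gamma_l\varepsilon$. Hence the template is not Walras-single. ∎

**Previous literature.** BGKK treat a common $\theta$ and remark that their theorem extends to country-specific demand and supply elasticities. Proposition 3.1 gives the exact range in which this template has a monotone form, nested or not. The range includes all cases with $\theta_j\ge(1-\gamma_j)/\gamma_j$. For uniqueness alone, there are also arguments that exploit optimizing behavior across equations; see Mas-Colell (1991).

### 3.2 Several sectors with intermediate inputs

BGKK's general framework is the Caliendo and Parro (2015) model without tariffs:

$$P_{js}^{-\theta_s}=\sum_i\kappa_{ijs}c_{is}^{-\theta_s},\qquad w_iL_i=\sum_s\gamma_{is}R_{is},$$

$$R_{is}=\sum_j\kappa_{ijs}\Big(\frac{P_{js}}{c_{is}}\Big)^{\theta_s}\Big(\alpha_{js}w_jL_j+\sum_k\gamma_{jsk}R_{jk}\Big).$$

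Here $c_{is}=w_i^{\gamma_{is}}\prod_kP_{ik}^{\gamma_{iks}}$, with non-negative cost shares that sum to one. Assume that all $\theta_s,\kappa_{ijs},\alpha_{js},\gamma_{is}$ are positive. BGKK treat the cases of one sector and of no intermediates. Their combination is beyond the reach of the template.

**Proposition 3.2.** *Suppose there are at least two sectors and four countries, and at least two countries use intermediates. Then the template is not single.*

*Proof.* By Lemma A.1, it suffices to find a non-constant vector on which the generators of each equation either all vanish or take both signs.

Let countries $b,b'$ use intermediates, and let $a,a'$ be two others. Say sector $s$ of $b$ uses input $k$. For $0<\varepsilon\ll\delta\ll1$, set

$$\hat w_a=1,\qquad \hat w_b=1+\delta,\qquad \hat P_{bk}=0,$$

and set all other $\hat P$ in $a$ and $b$ equal to $1-\varepsilon$. Treat $a',b'$ in the same way with opposite signs. Set all variables of the remaining countries to zero.

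For every sector $q$ and country $j$ we have $\hat c_{a'q}<\hat P_{jq}<\hat c_{aq}$. So the generators of each price equation take both signs. Those of the revenue equation $(i,q)$ do so whenever $\hat R_{iq}+\theta_q\hat c_{iq}$ lies in

$$I_q=\Big(\min_j(\hat w_j+\theta_q\hat P_{jq}),\ \max_j(\hat w_j+\theta_q\hat P_{jq})\Big),$$

an interval that contains $0$.

Each $i\in\{a,b\}$ has a sector $q$ with $\hat w_i+\theta_q\hat c_{iq}\in I_q$. For $a$, take any $q\ne k$ and compare with $j=b$. For $b$, take $q=s$, use $\hat c_{bs}\le1+\delta-\gamma_{bks}$, and compare with $j=a$. In that sector, choose $\hat R_{iq}$ slightly above $\hat w_i$. In the other sectors, choose $\hat R_{iq}=-\theta_q\hat c_{iq}<\hat w_i$. The generators $\hat R_{iq}-\hat w_i$ of the labor equation then take both signs as well. The same construction, with signs reversed, applies to $a',b'$. ∎

The proposition does not assert that the trade model itself has several equilibria. It shows that a uniqueness proof must use relations among the coefficients, such as the appearance of the same $\kappa_{ijs}$ in two equations.

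## 4 Conclusion

For polyhedral equation-by-equation information, uniqueness that survives the omission of any one equation is equivalent to nested monotonicity. The property can be tested efficiently and, under bounded elasticities, comes with a globally convergent iteration. As in BGKK, the existence of a solution is assumed. Restrictions that link different equations lie outside our analysis, and Section 3.2 shows where they become indispensable.

# Appendix

Appendix A translates uniqueness into linear algebra. Appendix B derives the nested form, and Appendix C proves convergence. Appendix D completes the proofs of the results in Section 2.

## A Linear algebra of templates

Let $X=\mathbb R^N/\mathbb Ru$ and identify $X^*$ with $u^\perp$. A vector is *positive* if all its entries are. We use four known facts; for (F2) and (F3), see Rockafellar (1970, §§6, 19, 22).

**(F1)** *Perron–Frobenius.* Let $M$ be irreducible with non-negative off-diagonal entries. If $M$ has a positive left or right null vector, then its left and right kernels are both lines spanned by positive vectors.

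**(F2)** *Stiemke.* If no combination of $g_1,\dots,g_m\in X^*$ with positive coefficients vanishes, then some $y\in X$ satisfies $g_l\cdot y\ge0$ for all $l$, with at least one strict inequality.

**(F3)** Let $K\subset X^*$ be a finitely generated cone and $W\subset X$ a subspace. The relative interior $\operatorname{ri}K$ consists of the combinations of the generators with positive coefficients. The cone $K\cap W^\perp$ is finitely generated, and its relative interior is $(\operatorname{ri}K)\cap W^\perp$ if this set is non-empty. If $y$ is non-negative on $K\cap W^\perp$, then some element of $y+W$ is non-negative on $K$ (Farkas).

**(F4)** *BGKK's Main Theorem, in logarithms and with $u=\mathbf 1$.* Let $G$ be $C^1$, have a fixed point, and satisfy $G(\zeta+\lambda\mathbf 1)=G(\zeta)+\lambda\mathbf 1$. Suppose that $DG$ is everywhere non-negative and irreducible, with a non-zero diagonal entry. Then the fixed points form one line, each is Lyapunov stable, and every orbit converges to one of them.

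A *selection* is a tuple $(v_i)\in\prod_iC_i$. A *dependence* of it is a vector $t$ with $\sum_it_iv_i=0$. Since $\dim X=N-1$, every selection has a non-zero dependence. We call the template *positive* if the dependences of every selection form a line spanned by a positive vector.

By the mean value theorem, applied to each equation separately, for every model and all $z,z'$ there is a selection with

$$E_i(z')-E_i(z)=v_i\cdot(z'-z)\qquad\text{for all }i. \tag{3}$$

**Lemma A.1.** *For a set $I$ of equations, the following are equivalent.*

(i) *For some model, the equations in $I$ have two solutions that differ in $X$.*

(ii) *Some $z\in X\setminus\{0\}$ and some selection satisfy $v_i\cdot z=0$ for all $i\in I$.*

(iii) *For some $z\in X\setminus\{0\}$ and each $i\in I$, the numbers $g\cdot z$ with $g\in\mathcal G_i$ either all vanish or take both signs.*

(iv) *Assertion (i) holds for a model of the form $E_i=\ln\sum_gK_{ig}e^{g\cdot z}$ with all $K_{ig}>0$.*

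*Proof.* Equation (3) gives (i)⇒(ii), and (ii)⇒(iii) and (iv)⇒(i) are immediate. Under (iii), the numbers $e^{g\cdot z}-1$ also either all vanish or take both signs. So there are positive $K_{ig}$ with $\sum_gK_{ig}=\sum_gK_{ig}e^{g\cdot z}=1$, and both $0$ and $z$ are solutions. ∎

**Lemma A.2.** *A template is Walras-single if and only if it becomes positive when some equations are multiplied by $-1$. In a positive template, no vector is positive on some generator of every equation.*

*Proof.* By Lemma A.1, the template is Walras-single if and only if any $N-1$ members of any selection are linearly independent. Equivalently, the dependences of each selection form a line spanned by a vector $t$ without zero entries. Normalized by $t_1=1$, this vector depends continuously on the selection. The set of selections is convex, so the signs of $t$ are constant. This proves the first claim.

A vector $z$ as in the second claim would give a selection with $v_i\cdot z>0$ for all $i$. Such a selection has no positive dependence. ∎

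## B Analysis of nested monotone templates

Here $X$ may be any space of dimension $N-1$, with generators in $X^*$.

**Proposition B.1.** *If properties (a)–(d) of Definition 2.2 hold, then the template is positive and the directions span $X$.*

*Proof.* Fix a selection. For a node $\nu$, consider the vectors $t\in\mathbb R^\nu$ such that $\sum_{i\in\nu}t_iv_i$ vanishes on the directions of all nests strictly below $\nu$. We claim that they form a line spanned by a positive vector $t^\nu$.

This is trivial for a leaf. For an inner node, locality and induction show that $t$ restricts to $c_\mu t^\mu$ on each child $\mu$, for some number $c_\mu$. The remaining conditions read $c^\top M=0$, where

$$M_{\mu\mu'}=\sum_{i\in\mu}t^\mu_i\,v_i\cdot y_{\mu'} .$$

By (a), (c) and (d), the matrix $M$ has zero row sums and non-negative off-diagonal entries, and it is irreducible. Now (F1) proves the claim.

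Every dependence lies on the line obtained at the root, and a non-zero dependence exists. So the template is positive, and the $v_i$ span $X^*$. A functional $\sum_it_iv_i$ that vanishes on all directions has $t$ on that line and is therefore zero. Hence the directions span $X$. ∎

**Proposition B.2.** *Every positive template has a nesting and directions that satisfy (a)–(d).*

*Proof.* We use induction on $N$. For $N=1$ we have $X=\{0\}$, and the tree is a single node. Let $N\ge2$.

*Step 1: a monotone block.* Fix $j$. By positivity, no combination with positive coefficients of all generators of the equations $i\ne j$ vanishes. By (F2), some $y_j$ is non-negative on all these generators and positive on one.

For a selection with positive dependence $t$, put $M_{ij}=v_i\cdot y_j$. The off-diagonal entries are non-negative, and their signs do not depend on the selection. Since $t^\top M=0$, the diagonal entries are negative.

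Choose a strongly connected component $B$ of the graph of $M$ such that $M_{ij}=0$ for $i\notin B$ and $j\in B$. Then $t_B^\top M_{BB}=0$, which forces $|B|\ge2$. By (F1), $M_{BB}\alpha=0$ for some positive $\alpha$. Every $v_i$ thus vanishes on $\sum_{j\in B}\alpha_jy_j$. As the $v_i$ span $X^*$, this vector is zero. After rescaling,

$$\sum_{j\in B}y_j=0 .$$

Let $W$ be the span of these $y_j$. Then $C_i\subset W^\perp$ for $i\notin B$. For every selection, $M_{BB}$ is irreducible with zero row sums. By (F1), $\dim W=|B|-1$, and

$$\text{every }(v_i)_{i\in B}\in\prod_{i\in B}C_i\text{ has a combination with positive coefficients in }W^\perp. \tag{4}$$

*Step 2: contraction.* Replace the equations in $B$ by one equation, also called $B$, with the cone

$$C_B=\Big(\sum_{i\in B}C_i\Big)\cap W^\perp .$$

By (4) and (F3), this gives a template on $X/W$ with $N-|B|+1=\dim(X/W)+1$ equations. It is positive, because a dependence of one of its selections expands to a dependence of a selection of the original template. By induction, it has a nesting and directions in $X/W$. Attach the elements $j\in B$ as children of the leaf $B$, with the directions $y_j$ of Step 1. These children satisfy (a)–(d).

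*Step 3: lifting.* It remains to choose representatives in $X$ for the other directions. The choice does not affect the equations outside $B$.

Let $\mu$ be a nest of the contracted tree that does not contain $B$. Its direction is non-negative on $C_B$. By (F3), it has a representative that is non-negative on every $C_i$ with $i\in B$. If the direction vanishes on $C_B$, then by (4) the representative vanishes on all these $C_i$. If the direction is positive on $C_B$, the representative is positive on one of them. So (b), (c) and (d) are preserved.

Now consider a group of siblings. If one of them contains $B$, its representative is still free, and we choose it to satisfy (a). Otherwise, the sum of the representatives lies in $W$ and, by locality, vanishes on $C_i$ for $i\in B$. It then vanishes on an entire selection and is zero. ∎

## C A stability result for nested monotone systems

**Theorem C.1.** *Let a template satisfy (a)–(d). Let $E$ be $C^1$ with $\nabla E_i\in\overline{C_i}$ and $|\nabla E_i\cdot y_\mu|\le\Lambda$ everywhere. Suppose that $E(z^*)=0$ and that any $N-1$ of the gradients at $z^*$ are linearly independent. Then the solutions are exactly $z^*+\mathbb Ru$. For $0<\eta\le1/(N\Lambda)$, each is a Lyapunov stable fixed point of $T$, and every orbit of $T$ converges to one of them.*

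*Proof.* The map $T$ commutes with translations by $u$ and preserves $u\cdot z$. We may therefore work in $X$ and assume $z^*=0$. Equation (3) holds with $v_i\in\overline{C_i}$ and $|v_i\cdot y_\mu|\le\Lambda$.

*Step 1: a maximum principle.* By Proposition B.1, we can write $z'-z=\sum_\mu\zeta_\mu y_\mu$. Scaling and locality give

$$E_i(z')-E_i(z)=\sum_{\mu\ni i}\ \sum_{\mu'\text{ sibling of }\mu}(v_i\cdot y_{\mu'})\,(\zeta_{\mu'}-\zeta_\mu), \tag{5}$$

and all coefficients lie in $[0,\Lambda]$. Start at the root and always move to a child with the largest $\zeta_\mu$. At the resulting leaf $i$, equation (5) yields $E_i(z')\le E_i(z)$. Taking $z=0$, we see that $\Phi\le0$ everywhere.

*Step 2: if $\Phi(z)$ is close to $0$, then so is $z$.* For each $d$, choose $h^d=\sum_\mu\beta^d_\mu y_\mu$ with $\nabla E_i(0)\cdot h^d=-1$ for all $i\ne d$. For every sufficiently small $s>0$, there is $c>0$ such that

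$$E_i(sh^d)\le-c\qquad\text{whenever }i\ne d .$$

Let $z=\sum_\mu\zeta_\mu y_\mu$ satisfy $\Phi(z)>-c$. The path of Step 1 for the difference $z-sh^d$ can then only end at $d$. Hence every nest $\mu\ni d$ maximizes $\zeta_\mu-s\beta^d_\mu$ among its siblings. As $d$ is arbitrary, the coordinates of any two siblings differ by at most $2s\max_{d,\mu}|\beta^d_\mu|$. By (a), $\|z\|\le Cs$, where $C$ does not depend on $s$. In particular, $0$ is the only solution.

*Step 3: $\Phi$ does not decrease.* We have $v_i\cdot y_\mu\ge0$ whenever $i\notin\mu$. Therefore

$$E_i(Tz)\ge E_i(z)-\frac1N\sum_{\mu\ni i}r_\mu(z).$$

Fix $k\ge0$. Since $\Phi\le0$, each nest $\mu\ni i$ of depth greater than $k$ satisfies $r_\mu\le(E_i-2^{-k-1}\Phi)^+$. Fewer than $N$ nests contain $i$, so

$$E_i(Tz)\ge\min\big\{E_i(z),\,2^{-k-1}\Phi(z)\big\}-\sum_{\mu\ni i,\ k(\mu)\le k}r_\mu(z). \tag{6}$$

For $k=0$, this gives $\Phi(Tz)\ge\Phi(z)$. Also $T(0)=0$ and $\Phi(0)=0$. Lyapunov stability now follows from Step 2 and the continuity of $\Phi$.

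*Step 4: $\Phi$ tends to zero.* Let $z_n=T^n(z_0)$, and suppose that $\Phi(z_n)\uparrow m<0$. Call a nest $\mu$ *slow* if $\sum_nr_\mu(z_n)<\infty$.

We claim that an inner node $\nu$ has a slow child if all nests on the path from the root to $\nu$ are slow. This includes the root itself. Let $\nu$ have depth $k$, and choose

$$2^{-k}m<a<b<2^{-k-1}m .$$

Choose $n_0$ so large that $2^{-k-1}\Phi(z_n)\ge b$ for $n\ge n_0$, and that the rates $r_\mu(z_n)$ of the nests on this path, summed over all $n\ge n_0$, total less than $b-a$. By (6), a residual $E_i$ with $i\in\nu$ that is at least $b$ at some date $n\ge n_0$ stays above $a$ afterwards.

This cannot happen for all $i\in\nu$. At the root, it would contradict $\Phi(z_n)\le m<a$. At any other node, it would give $r_\nu(z_n)\ge a-2^{-k}m>0$ for all large $n$, although $\nu$ is slow. So some $i\in\nu$ has $E_i(z_n)<b$ for all $n\ge n_0$. The child containing $i$ has rate zero from $n_0$ on, which proves the claim.

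Write $z_n=\sum_\mu\zeta_\mu(n)y_\mu$, where $\zeta_\mu(n+1)=\zeta_\mu(n)+\eta r_\mu(z_n)$. The coordinates of slow nests converge, and all others tend to $+\infty$. Start at the root and always move to a slow child with the smallest limit. By the claim, this path reaches a slow leaf $i$. Each nest $\mu$ on the path satisfies

$$\liminf_n\big(\zeta_{\mu'}(n)-\zeta_\mu(n)\big)\ge0\qquad\text{for all its siblings }\mu' .$$

By (5), $\liminf_nE_i(z_n)\ge0$. But then $\liminf_nr_i(z_n)\ge2^{-k(i)}|m|>0$, although $i$ is slow.

Thus $\Phi(z_n)\to0$, and Step 2 gives $z_n\to0$. ∎

## D Proofs of the mathematical main results

### D.1 The Main Theorem and Corollary 2.4

Part (i) follows from Lemma A.2 and Propositions B.1 and B.2. Part (ii) follows from Theorem C.1, since the gradients at a solution form a selection of a positive template.

For part (iii), compute the dependences of the selection $v_i=\sum_{g\in\mathcal G_i}g$. Reject unless they form a line spanned by a vector without zero entries. Otherwise, change the signs of the equations to make this vector positive. We claim that the template is now positive if and only if

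$$0\notin\sum_{i\in I}C_i\qquad\text{for every non-empty proper subset }I\text{ of the equations}. \tag{7}$$

Necessity is clear. Under (7), every non-zero non-negative dependence of a selection is positive. It is also unique up to scale, since a second independent dependence could be used to make one entry vanish. The set of selections that have such a dependence is non-empty. It is closed among all selections, by compactness of the simplex. It is also open, because the rank $N-1$ persists under perturbation and the dependence varies continuously. By connectedness it contains every selection, which proves the claim.

To test (7), fix $d$ and start with $I=\{i:i\ne d\}$. Use linear programming to determine which generators of the equations in $I$ can have a positive coefficient in a vanishing non-negative combination of these generators. If all can, adding the combinations yields a violation of (7). Otherwise, delete from $I$ every equation with a generator that cannot. No deleted equation belongs to a violating subset of $I$. Repeat until a violation is found or $I$ is empty. Doing this for every $d$ requires polynomially many linear programs in the original data. ∎

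*Proof of Corollary 2.4.* For depth one, take the given directions. In the compact case, let $K_i\subset C_i$ be compact convex sets that contain the gradients. By (7), the compact set $\operatorname{conv}\bigcup_{i\ne j}K_i$ does not contain $0$, so some $y_j$ is strictly positive on it. Step 1 of Proposition B.2 applies to these vectors with $B=\{1,\dots,N\}$. After rescaling, they sum to zero and span $X$.

In both cases, $DG=I+\eta M$, where $M$ is bounded and irreducible, with zero row sums and non-negative off-diagonal entries. A solution of $E=0$ gives a fixed point of $G$. Thus (F4) applies for small $\eta$. ∎

### D.2 Proof of Theorem 2.5

Rescale the coordinates so that $u\in\{0,1\}^N$. Let $\mathcal H$ be the affine space of matrices $A$ that satisfy $Au=u$ and vanish wherever $S$ does. Let $\mathcal A$ be its non-empty open subset of matrices with sign pattern $S$. Each $A\in\mathcal A$ defines a member of $\mathcal F(S,u)$ with logarithmic form $z\mapsto Az$.

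Under (ii), all matrices in $\mathcal A$ are stochastic and have the same primitive pattern. So (F4) applies to a power $F^m$. Its fixed points are the rescalings of the given one and are thus fixed by $F$. This gives (i).

Under (i), the spectral radius is at most $1$ on $\mathcal A$. We show that all variables are nominal and that $S$ has no negative entry. Aperiodicity then follows, since the powers of a periodic stochastic matrix do not converge.

Call $k$ an *input* of $j$ if $S_{jk}\ne0$. A *probe* is a row vector $e_r^\top$ with $r$ real, or $e_j^\top-e_k^\top$ with $j\ne k$ nominal. It *involves* the indices in its support. It is *available at* $j$ if it involves only inputs of $j$. A probe $d$ is *blind to* $i$ if

$$dA^ne_i=0\qquad\text{for all }n\ge0\text{ and all }A\in\mathcal H .$$

Such a probe does not involve $i$. Write $R=(\lambda I-A)^{-1}$ for large $\lambda$.

*Step 1: some blind probes.* Let $d=e_r^\top$ for a real input $r$ of $i$, or let $d=e_j^\top-e_k^\top$ for nominal $j,k$ with $S_{ij}=+$ and $S_{ik}=-$. Then $A+te_id\in\mathcal A$ for all $A\in\mathcal A$ and all $t$ of one sign. The expression

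$$\det(\lambda I-A-te_id)=\det(\lambda I-A)\,(1-t\,dRe_i)$$

is bounded in these $t$, because the eigenvalues are. Hence $dRe_i=0$. The polynomials $dA^ne_i$ thus vanish on $\mathcal A$, and therefore on $\mathcal H$. So $d$ is blind to $i$.

*Step 2: blindness propagates.* The *successors* of a probe $d$ are

- (α) all probes available at an index involved in $d$, and
- (β) if $d=e_j^\top-e_k^\top$, all $e_{j'}^\top-e_{k'}^\top$ where $j'\ne k'$ are nominal inputs of $j$ and $k$, respectively.

Let $d$ be blind to $i$, and let $d'$ be available at an index $j$ involved in $d$. Differentiating $dRe_i=0$ within $\mathcal H$ in the direction $e_jd'$ gives $(dRe_j)(d'Re_i)=0$. Since $dRe_j=\pm\lambda^{-1}+O(\lambda^{-2})$, the probe $d'$ is blind to $i$. A successor of type (β) differs from $dA$ by a linear combination of successors of type (α), so it is blind to $i$ as well.

Every probe has a successor. Indeed, by irreducibility and $Au=u$, a real index has a real input or two nominal inputs, and a nominal index has a nominal input. If no probe is available at either of two nominal indices, then each has exactly one input. These inputs differ because there are no duplicates.

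*Step 3: conclusion.* Suppose there is a real variable or a negative entry. By Step 1, some probe is blind to some $i$. Let $\mathcal C$ be a minimal non-empty set of probes blind to $i$ that is closed under taking successors. By minimality, every member can be reached from every member in one or more steps.

Suppose that $e_r^\top\in\mathcal C$ for a real $r$. It succeeds some $d\in\mathcal C$, which then involves an index $j$ with input $r$. By Step 1, $e_r^\top$ is blind to $j$. By Step 2, so is $d$, which is impossible.

So $\mathcal C$ contains only differences, and the indices involved in its members have only nominal inputs. Every input of such an index is again involved in a member of $\mathcal C$. For an index with several inputs, this follows from (α). For an index with one input, it follows from (β) and the absence of duplicates. By irreducibility, $i$ is involved in a member of $\mathcal C$, a contradiction. ∎

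### D.3 Proof of Theorem 2.6

(i) By the mean value theorem, and by considering log-linear maps, uniqueness fails if and only if $Az=z$ for some non-constant $z$ and some $A$ with sign pattern $S$ and unit row sums. Move the negative terms of row $i$ to the right-hand side. The row then equates two averages with positive weights, taken over the two sets in the statement. Whether such averages can coincide depends only on the ordering of the entries of $z$. This proves (i), and it shows that the problem in (ii) lies in coNP.

(ii) The following problem is NP-complete (Fortune, Hopcroft and Wyllie, 1980). Given a directed graph and distinct vertices $s_1,s_2,t_1,t_2$, are there vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$?

Add the arcs $s_1\to t_2$ and $s_2\to t_1$, and delete all arcs leaving $t_1$ or $t_2$. Then delete every vertex that lies on no walk from $\{s_1,s_2\}$ to $\{t_1,t_2\}$. These changes preserve the answer.

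For $v\notin\{t_1,t_2\}$, let row $v$ of $S$ be positive at $v$ and at its out-neighbors. Let row $t_1$ be positive at $s_1$ and negative at $s_2$, and let row $t_2$ be positive at $s_2$ and negative at $s_1$. All other entries are zero. The pattern is irreducible and has two negative entries.

Suppose that $Az=z$ with $z$ non-constant. The non-terminal rows define a Markov chain that is absorbed in $\{t_1,t_2\}$. Thus $z_{t_1}\ne z_{t_2}$, and after an affine normalization, $z_v$ is the probability of absorption at $t_1$ when starting from $v$. The two remaining rows read

$$1=z_{s_1}+K(z_{s_1}-z_{s_2}),\qquad 0=z_{s_2}-K'(z_{s_1}-z_{s_2}), \tag{8}$$

with $K,K'>0$. Subtracting them gives $z_{s_1}>z_{s_2}$.

Let $V$ be the set of vertices reachable from $s_1$ within $\{v:z_v\ge z_{s_1}\}$. It does not contain $t_2$. If it did not contain $t_1$, then all out-neighbors of a maximizer of $z$ on $V$ would again be maximizers in $V$, which contradicts absorption. So there is a path from $s_1$ to $t_1$ on which $z\ge z_{s_1}$. Likewise, there is a path from $s_2$ to $t_2$ on which $z\le z_{s_2}$. These paths are disjoint.

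Conversely, given disjoint paths, put weight $1-\varepsilon$ on each of their arcs and positive weight on all other entries required in the non-terminal rows. For small $\varepsilon$, the absorption probabilities satisfy $0<z_{s_2}<z_{s_1}<1$, where the outer inequalities are due to the two added arcs. Then (8) can be solved with $K,K'>0$.

Hence uniqueness fails exactly when the two disjoint paths exist. ∎
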